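# A Short Proof of the FedQueue Convergence Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

FedQueue (Li et al., 2026) is a federated learning (FL) protocol for clients that wait in batch-scheduler queues. Its main theorem bounds the average squared gradient over $R$ rounds in terms of two unspecified constants, which the original proof allows to depend on $R$. We prove this theorem in a few lines, with explicit constants and for the whole stated range of step sizes. The proof needs only the triangle inequality and one scalar recursion. We also show that the dependence on $R$ is unavoidable: the $\mathcal O(1/\sqrt R)$ rate inferred from the theorem fails for two quadratic clients with staleness one. A second short argument gives a bound with constants independent of $R$, which recovers that rate when the data are homogeneous or when smooth clients participate in a balanced way.

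## 1. Introduction

In cross-facility FL, a client's job may sit in a queue while the server moves on. FedQueue responds by adapting the number of local steps, rescaling the local learning rate, and giving late updates smaller weights. Its main guarantee (Li et al., 2026, Theorem 5.5) says that there are constants $C_0,C_1>0$ with

$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F(w^{(r)})\|^2
\le C_0\frac{F(w^{(0)})-F^*}{\eta_{\rm base}E_{\min}R}
+C_1\,\eta_{\rm base}E_{\max}\big(L^2\tau_{\max}^2+G^2+\sigma^2\big).
\tag{$\star$}
$$

The statement does not say what the constants may depend on. The original proof absorbs into them a factor depending on $(L,\tau_{\max},R)$. The remark after the theorem treats them as independent of $R$ in order to deduce a rate. We settle both readings: the first is true and has a very short proof, and the second is false.

This paper makes three contributions. **(1) A short proof.** We prove $(\star)$ under the original hypotheses, with constants depending only on $(L,R)$ (Theorem 5.5). **(2) A bound uniform in the horizon.** The same lemma yields constants independent of $R$, given a staleness-dependent step size and an additive $G^2$ term. That term disappears for smooth clients under balanced participation (Theorem 5.7). **(3) Counterexamples.** Two explicit runs of FedQueue show that neither change can be omitted (Section 6).

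## 2. Related Work

### 2.1. Analyses of Stale Updates

The proof of Li et al. (2026) is the only earlier argument for $(\star)$ that we know. It combines four lemmas, on descent, server drift, local updates and aggregation, with a further recursion for the update norms. The closest related analyses concern FedBuff (Nguyen et al., 2022; Toghani and Uribe, 2022). The latter avoids bounded gradients, assumes uniformly random arrivals, and controls local drift by a separate recursion.

Our tools are standard. The recursion for Theorem 5.5 is a discrete Gronwall argument. Theorem 5.7 follows the descent scheme of Ghadimi and Lan (2013) and absorbs delay errors after summing over rounds, as in Bertsekas and Tsitsiklis (1989) and Lian et al. (2015). We index gradient noise by the round in which it is applied, as Koloskova et al. (2022) do.

### 2.2. Bias from Unequal Participation

It is well known that mismatched aggregation weights change the objective being minimized (Wang et al., 2020; Wang and Ji, 2022; Mahran et al., 2026). Mishchenko et al. (2022) obtain an additive heterogeneity term for asynchronous SGD and explain why some such term is unavoidable. Fraboni et al. (2023) remove the bias through conditions on the expected weights, and our balance condition is of that kind. Proposition 6.1 shows that this known effect occurs within the hypotheses of the FedQueue theorem.

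### 2.3. Positioning

The simplification comes from tracking one number per round: the largest root-mean-square norm of a stochastic gradient applied in that round. Because this quantity is not squared, one triangle inequality handles local drift, server drift and aggregation together. No recursion over local steps has to be solved, and no virtual iterates are needed.

## 3. Problem Formulation

### 3.1. Problem Setup

There are $K$ clients with objectives $F_k$ and weights $p_k\ge0$ summing to one. The goal is to minimize $F=\sum_kp_kF_k$ from a fixed initial model $w^{(0)}$. Put $F^*=\inf F$ and $D=F(w^{(0)})-F^*$. We assume $D<\infty$, since otherwise $(\star)$ is trivial.

### 3.2. Rounds and Staleness

At time $sT_{\rm sync}$, each client $k$ submits a job $(k,s)$ that starts from $w^{(s)}$. The job is admitted in the first round $r\ge s$ whose cutoff $(r+1)T_{\rm sync}$ it meets, and its staleness is $r-s$. Let $\mathcal A^{(r)}$ be the set of jobs admitted in round $r$.

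We call the admission sets and the local step counts the *schedule*. We use the conventions implicit in the original proof:

- Each local step draws a fresh sample.
- Each job completes its steps.
- Each round admits positive total weight, so that the server update is defined.
- The schedule does not depend on the samples.

If the schedule is random, we condition on it and read $E_{\min},E_{\max},\tau_{\max}$ as deterministic bounds.

## 4. The FedQueue Algorithm

### 4.1. Client Update

Job $(k,s)$ takes $E_k^{(s)}\ge1$ SGD steps of size

$$
\eta_k^{(s)}=\eta_{\rm base}E_{\min}^{(s)}/E_k^{(s)},\qquad E_{\min}^{(s)}=\min_kE_k^{(s)},
$$

and returns its displacement $\Delta_{k,s}$. Let $E_{\min}$ and $E_{\max}$ be the smallest and largest step counts over all jobs, and put

$$h=\eta_{\rm base}E_{\max}.$$

The step sizes within any job sum to a number in $[\eta_{\rm base}E_{\min},\,h]$.

### 4.2. Server Update

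The server sets $E_k^{(s)}=\lfloor c_k(T_{\rm sync}-\hat q_k-\delta)\rfloor$, where $c_k$ is a throughput and $\delta$ is a safety buffer. When a queue wait $q$ is reported, the prediction $\hat q_k$ becomes $(1-\alpha)\hat q_k+\alpha q$. These two rules matter only in Section 6.

Given a positive decay function $\phi$, the next model is

$$
w^{(r+1)}=w^{(r)}+\frac{\sum_{(k,s)\in\mathcal A^{(r)}}p_k\phi(r-s)\Delta_{k,s}}{\sum_{(k,s)\in\mathcal A^{(r)}}p_k\phi(r-s)}.
$$

Let $I_r$ be the set of all local steps of the jobs in $\mathcal A^{(r)}$. In step $i$, client $k_i$ computes a stochastic gradient $g_i$ at a point $x_i$. The server takes a convex combination of displacements, so

$$
w^{(r+1)}=w^{(r)}-\sum_{i\in I_r}\lambda_ig_i,\qquad
h_r:=\sum_{i\in I_r}\lambda_i\in[\eta_{\rm base}E_{\min},\,h],
\tag{1}
$$

where the coefficients $\lambda_i\ge0$ are determined by the schedule.

## 5. Theoretical Analysis

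The assumptions are those of Li et al. (2026).

**Assumption 5.1 (Smoothness).** The gradient $\nabla F$ is $L$-Lipschitz.

**Assumption 5.2 (Variance).** A stochastic gradient of client $k$ at $w$ has mean $\nabla F_k(w)$ and variance at most $\sigma_k^2$. Put $\sigma^2=\max_k\sigma_k^2$.

**Assumption 5.3 (Dissimilarity).** For all $k$ and $w$, $\|\nabla F_k(w)-\nabla F(w)\|\le G$.

For a random vector $X$, write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$, which is a norm. Define

$$
a_r=\|\nabla F(w^{(r)})\|_{\rm rms},\qquad
u_r=\max_{i\in I_r}\|g_i\|_{\rm rms},\qquad
\nu=\sqrt{G^2+\sigma^2}.
$$

### 5.1. Main Result

The only lemma bounds distances by gradients and gradients by distances.

**Lemma 5.4 (Drift and Gradient Size).** *Under Assumptions 5.1–5.3, all $a_r$ and $u_r$ are finite. If $i\in I_r$ belongs to a job submitted in round $s$, and $0\le t\le r$, then*

$$
\|x_i-w^{(t)}\|_{\rm rms}\le hu_r+\sum_{j=\min(s,t)}^{r-1}h_ju_j,
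\tag{2}
$$

$$
\|g_i\|_{\rm rms}\le a_t+L\|x_i-w^{(t)}\|_{\rm rms}+\nu.
\tag{3}
$$

Taking $t=0$ gives the FedQueue theorem.

**Theorem 5.5 (The FedQueue Bound).** *Let Assumptions 5.1–5.3 hold, let every staleness be at most $\tau_{\max}$, and let $\phi(\tau)\ge\phi_{\min}>0$ for $\tau\le\tau_{\max}$. Suppose $0<\eta_{\rm base}\le1/(8LE_{\max})$. Then $(\star)$ holds with*

$$
C_0=4LhR\,\rho^{2R},\qquad C_1=2LR\,\rho^{2R},\qquad\text{where }\rho=\frac1{1-Lh}.
$$

*In particular, it holds with $C_0=\frac R2(8/7)^{2R}$ and $C_1=2LR(8/7)^{2R}$, which depend only on $(L,R)$.*

**Remark 5.6 (Constants).** The original argument introduces its dependence on $R$ in Appendix B.5 of Li et al. (2026). To close its last inequality, it also needs $\eta_{\rm base}E_{\min}L^2\tau_{\max}R$ to be small. For $\tau_{\max}\ge1$, this means a step of order $1/R$. At that scale our constants are moderate: if $LhR\le1$, then $\rho^{2R}\le e^{16/7}<10$, so $C_0=40$ and $C_1=20LR$ suffice.

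### 5.2. Constants Independent of the Horizon

With constants depending on $R$, the bound $(\star)$ is a finite-horizon estimate and implies no rate. To obtain a rate, we take $t=r$ in the same lemma.

Let $h_{r,k}=\sum_{i\in I_r:\,k_i=k}\lambda_i$ be client $k$'s share of $h_r$. Call the schedule *balanced* if

$$\mathbb E\big[h_{r,k}-p_kh_r\mid w^{(r)}\big]=0\quad\text{for all }r,k,$$

where the expectation includes the randomness of the schedule. For example, this holds if the $K$ jobs submitted in any one round are always admitted together.

**Theorem 5.7 (Uniform Bound).** *In the setting of Theorem 5.5, suppose $\theta:=Lh(\tau_{\max}+1)\le1/4$, and put $\kappa=E_{\max}/E_{\min}$. Then, with $b=G$,*

$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F(w^{(r)})\|^2
\le\frac{9D}{2\eta_{\rm base}E_{\min}R}
+\kappa\Big[(8Lh+18\theta^2)(G^2+\sigma^2)+11b^2\Big].
\tag{4}
$$

*If every $F_k$ is $L$-smooth and the schedule is balanced, then (4) holds with $b=0$.*

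**Remark 5.8 (Rate).** The condition on $\theta$ is automatic when $\tau_{\max}\le1$. When $b=0$, inequality (4) gives $(\star)$ with $C_0=9/2$ and $C_1=13\kappa L(\tau_{\max}+1)$. The choice $\eta_{\rm base}=\Theta(1/\sqrt R)$ then yields the rate $\mathcal O(1/\sqrt R)$.

Appendices A, B and C prove Lemma 5.4, Theorem 5.5 and Theorem 5.7, respectively. The first two form the entire proof of the FedQueue theorem.

## 6. Controlled Queue Examples

This section shows that $(\star)$ cannot hold with constants independent of $R$ and $\eta_{\rm base}$. Nothing here is used in the proofs of the upper bounds.

**Setup.** Both examples are one-dimensional and use exact gradients. Take $T_{\rm sync}=10$, $\delta=1$, $c_k=1/5$, initial predictions $\hat q_k=0$, and the default decay $\phi(\tau)=(1+\tau/2)^{-1}$. As long as $\hat q_k\in[0,4]$, every job consists of one step of size $\eta=\eta_{\rm base}$ and computes for $5$ time units.

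### 6.1. Bias at Staleness One

**Proposition 6.1.** *There is an instance with $K=2$, $L=G=\tau_{\max}=E_{\min}=E_{\max}=1$ and $D=\sigma=0$ such that the left side of $(\star)$ is at least $1/256$ whenever $4\mid R$ and $2/R\le\eta\le1/8$.*

*Proof.* Let $p_1=p_2=\alpha=1/2$, $F_1(w)=(w-1)^2/2$, $F_2(w)=(w+1)^2/2$ and $w^{(0)}=0$. Then $\nabla F(w)=w$.

Client 2 waits $6$ time units in even rounds, and all other waits are zero. Its reports alternate $6,0,6,0,\dots$, so its prediction is at most $4$ after each $6$ and at most $2$ after each $0$. Hence all step counts equal one.

An even round admits only client 1. The next round admits two fresh jobs with weight $3/8$ each, and client 2's late job with weight $1/4$. Writing $y_m=w^{(2m)}$, we get

$$
\begin{aligned}
y_{m+1}&=\big(1-\tfrac34\eta\big)\big((1-\eta)y_m+\eta\big)-\tfrac14\eta(y_m+1)\\
&=\big(1-2\eta+\tfrac34\eta^2\big)y_m+\tfrac34\eta(1-\eta).
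\end{aligned}
$$

Thus $y_m\ge0$ and $y_{m+1}\ge(1-2\eta)y_m+\eta/2$, which gives $y_m\ge\frac14\big(1-(1-2\eta)^m\big)$. For $R/4\le m<R/2$ we have $2\eta m\ge1$, so $y_m\ge1/8$. These indices account for a quarter of the rounds. ∎

**Consequence.** The right side of $(\star)$ is $2C_1\eta$ here, so $C_1\ge1/(512\eta)$ whatever $C_0$ is. At $\eta=2/R$, the constant $C_1$ must grow linearly in $R$, as ours does. At $\eta=\Theta(1/\sqrt R)$, the average squared gradient does not tend to zero.

The missing term can be seen in Appendix B.3 of Li et al. (2026). The calculation there produces $\eta_kE_kG^2$, whereas the lemma being proved records a multiple of $(\eta_kE_k)^2G^2$.

### 6.2. Instability at the Largest Permitted Step

**Proposition 6.2.** *For each $R=25n+1$ with $n\ge1$, there is an instance with $L=E_{\min}=E_{\max}=1$, $\tau_{\max}=23$, $G=\sigma=0$, $D=1/2$ and $\eta=1/8$ such that the left side of $(\star)$ is at least $(7/4)^{2n}/R$.*

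*Proof.* Take $24$ equally weighted clients with $F_k(w)=w^2/2$, and let $w^{(0)}=1$. Split the rounds into blocks of $25$. In the block starting at round $t$, admit job $(k,t)$ in round $t+k-1$. Admit all other jobs of the block in round $t+24$.

A wait of ten times the desired staleness realizes this schedule. Theorem 5.5 places no restriction on $\alpha$, so take $\alpha=1/(60R)$. Then $\hat q_k\le230\alpha R<4$, and all step counts equal one.

We have $w^{(t+j)}=(1-j/8)w^{(t)}$ for $0\le j\le24$, so $w^{(t+24)}=-2w^{(t)}$. The last round of the block subtracts one eighth of a convex combination of these models, and so moves by at most $|w^{(t)}|/4$. Hence $|w^{(t+25)}|\ge\frac74|w^{(t)}|$, and $|w^{(R-1)}|\ge(7/4)^n$. ∎

**Consequence.** If the constants depend only on $(L,\tau_{\max},R)$ and cover the whole stated range of step sizes, at least one must in general be exponential in $R$. Likewise, Theorem 5.7 needs a step-size condition involving the staleness.

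## 7. Conclusion and Limitations

The FedQueue bound follows from one drift inequality and a geometric recursion. Its hypotheses do not imply a convergence rate, but the same inequality gives one once the participation bias is removed.

Balance is an additional assumption, which FedQueue does not enforce. We have not optimized the numerical constants or the factor $\kappa$ in (4). Like the original analysis, ours does not cover schedules that react to the sampled data.

## A. Proof of Lemma 5.4

Travel from $w^{(t)}$ to $w^{(s)}$ along the server iterates, and then to $x_i$ along the job's local iterates. By (1), server step $j$ has rms norm at most $h_ju_j$. The local steps use gradients from $I_r$ with total step size at most $h$, so they contribute at most $hu_r$. This proves (2).

Given $x_i$, the vector $g_i-\nabla F(x_i)$ has mean of norm at most $G$ and variance at most $\sigma^2$. Its rms norm is therefore at most $\nu$. Together with $\|\nabla F(x_i)-\nabla F(w^{(t)})\|\le L\|x_i-w^{(t)}\|$, this proves (3).

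By (3) with $t=0$, the gradient $g_i$ is square integrable whenever $x_i$ is. Every iterate is $w^{(0)}$ minus a finite combination of earlier gradients, so finiteness follows by induction. ∎

## B. Proof of Theorem 5.5

Put $U_r=a_0+\nu+Lh\sum_{j<r}u_j$. Lemma 5.4 with $t=0$ gives $u_r\le U_{r+1}$. Therefore

$$
U_{r+1}=U_r+Lhu_r\le U_r+LhU_{r+1},\qquad\text{and so}\qquad U_r\le\rho^r(a_0+\nu).
$$

By smoothness and (1), for every $r\le R$,

$$
a_r\le a_0+L\|w^{(r)}-w^{(0)}\|_{\rm rms}\le U_r-\nu\le\rho^R\big(a_0+(1-\rho^{-R})\nu\big).
$$

Bernoulli's inequality gives $(1-\rho^{-R})^2\le1-(1-Lh)^R\le LhR$. Also $a_0^2\le2LD$, because a gradient step of size $1/L$ from $w^{(0)}$ lowers $F$ by at least $a_0^2/(2L)$. Squaring the last display thus gives

$$
a_r^2\le2\rho^{2R}\big(2LD+LhR\,\nu^2\big)=C_0\frac{D}{hR}+C_1h(G^2+\sigma^2).
$$

Since $h=\eta_{\rm base}E_{\max}\ge\eta_{\rm base}E_{\min}$, averaging over $r$ proves $(\star)$, even without the term $L^2\tau_{\max}^2$. The second pair of constants follows from $Lh\le1/8$. ∎

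## C. Proof of Theorem 5.7

Put $d_r=\max_{i\in I_r}\|x_i-w^{(r)}\|_{\rm rms}$ and $H=\sum_{r<R}h_r\le hR$. For a sequence $y=(y_r)_{r<R}$, use the norm $|y|=(\sum_rh_ry_r^2)^{1/2}$.

### C.1. Drift

Apply (2) with $t=r$ and use $\sqrt{h_rh_j}\le h$. With terms of negative index read as zero, this gives

$$
\sqrt{h_r}\,d_r\le h\sum_{j=r-\tau_{\max}}^{r}\sqrt{h_j}\,u_j.
$$

As a sequence in $r$, the sum consists of $\tau_{\max}+1$ shifts, each of Euclidean norm at most $|u|$. Hence $L|d|\le\theta|u|$. Inequality (3) now gives $|u|\le|a|+\theta|u|+\nu\sqrt H$, so

$$
|u|\le\tfrac43\big(|a|+\nu\sqrt H\big).
\tag{5}
$$

### C.2. Descent

The model $w^{(r)}$ depends only on jobs admitted before round $r$. The sample drawn in step $i\in I_r$ is therefore independent of $(w^{(r)},x_i)$. With $b=G$, the assumptions and Cauchy–Schwarz give

$$
\mathbb E\langle\nabla F(w^{(r)}),g_i\rangle
=\mathbb E\langle\nabla F(w^{(r)}),\nabla F_{k_i}(x_i)\rangle
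\ge a_r^2-a_r(Ld_r+b).
\tag{6}
$$

By smoothness and (1),

$$
\mathbb EF(w^{(r+1)})\le\mathbb EF(w^{(r)})-h_ra_r^2+h_ra_r(Ld_r+b)+\tfrac L2h_r^2u_r^2.
$$

Sum over $r$ and apply Cauchy–Schwarz. Then use (5), $\theta\le1/4$ and $Lh\le1/8$:

$$
\begin{aligned}
|a|^2&\le D+|a|\big(\theta|u|+b\sqrt H\big)+\tfrac{Lh}2|u|^2\\
&\le D+\big(\tfrac13+\tfrac29\big)|a|^2+|a|\sqrt H\big(b+\tfrac43\theta\nu\big)+\tfrac{16}9Lh\nu^2H.
\end{aligned}
$$

This rearranges to $|a|^2\le\frac94D+|a|\sqrt H(\frac94b+3\theta\nu)+4Lh\nu^2H$. Applying $xy\le(x^2+y^2)/2$ to the middle term gives

$$
|a|^2\le\tfrac92D+H\Big[\big(\tfrac94b+3\theta\nu\big)^2+8Lh\nu^2\Big]
\le\tfrac92D+hR\Big[11b^2+(8Lh+18\theta^2)\nu^2\Big].
$$

Since $|a|^2\ge\eta_{\rm base}E_{\min}\sum_ra_r^2$, this proves (4).

### C.3. Balanced Schedules

Suppose every $F_k$ is $L$-smooth, and continue to condition on the schedule. In (6), compare $\nabla F_{k_i}(x_i)$ with $\nabla F_{k_i}(w^{(r)})$ instead. Because $\sum_kp_k\nabla F_k=\nabla F$, we obtain

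$$
\sum_{i\in I_r}\lambda_i\,\mathbb E\langle\nabla F(w^{(r)}),g_i\rangle\ge h_r\big(a_r^2-La_rd_r\big)+\varepsilon_r,
$$

where

$$
\varepsilon_r=\sum_k(h_{r,k}-p_kh_r)\,\mathbb E\langle\nabla F(w^{(r)}),\nabla F_k(w^{(r)})\rangle.
$$

The calculation in C.2 does not use the sign of $D$. It therefore gives (4), conditionally on the schedule, with $b=0$ and with $D-\sum_r\varepsilon_r$ in place of $D$.

Each $\varepsilon_r$ is bounded uniformly over schedules, by Appendix B and Assumption 5.3. Its mean over the schedule is zero, by conditioning on $w^{(r)}$ and using balance. Averaging over the schedule completes the proof. ∎
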